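# On the Hyper-Prior of the Stochastic Majority Vote: From a Fixed Dirichlet to All Exchangeable Priors at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic majority vote draws the weights of its voters from a learned hyper-posterior. Its PAC-Bayesian certificates, including the disintegrated ones of Bastian et al. (2026), refer to a hyper-prior chosen independently of the data on which the certificate is evaluated. We remove this requirement for every exchangeable hyper-prior. For binary votes with $m$ voters and $n$ examples, the hyper-prior may be chosen after seeing the whole sample. The complexity term keeps its coefficient, and the certificate grows by $O(\ln n\sqrt{\ln m/n})$. Moreover, only the *ranking* of the weights has to be drawn and paid for, and their values may then be refitted on the same sample. In this form, the additive term is optimal up to the factor $\ln n$. No fixed hyper-prior has this property: each one needs $\Omega(m^2)$ examples on some problem that our bound certifies with $O(m\ln m)$. The proof rests on a geometric fact: halfspaces whose weights follow a random order realize, on average, at most $e^{2\sqrt{n\ln(em)}}$ labelings of any $n$ points.

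## 1 Introduction

PAC-Bayesian theory certifies randomized predictors. A deterministic majority vote is usually reached through a surrogate of its risk (Langford and Shawe-Taylor, 2002; Lacasse et al., 2006; Masegosa et al., 2020; Leblanc and Germain, 2025), which can lose a constant factor. Zantedeschi et al. (2021) avoided this loss by randomizing the weight vector itself. Bastian et al. (2026) then certified a single draw of that vector with disintegrated bounds (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020; Viallard et al., 2024).

Both works use a symmetric Dirichlet hyper-prior, and Bastian et al. propose studying other families. The choice matters. A symmetric hyper-prior favors no voter, but it commits to a shape for the weights: sparse or dense, nearly equal or widely spread. The learner pays for every departure from this shape.

In this paper, we show that no such commitment is needed. With probability at least $1-\delta$, simultaneously for **all** hyper-posteriors $Q$ and **all** exchangeable hyper-priors $P$, a binary vote satisfies

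$$\mathbb E_Q R_{\mathcal D}\le \mathrm{kl}^{-1}\!\left(\mathbb E_Q\widehat R_S\,\middle\|\,\frac{\mathrm{KL}(Q\|P)+\ln\frac2\delta}{n}\right)+O\!\left(\ln n\sqrt{\frac{\ln m}{n}}\right).$$

For instance, $P$ may be the uniform law on the permutations of the learned weight vector. Such a prior contains $m$ real numbers fitted to the sample, yet the price is logarithmic in $m$. No margin, smoothness or bound on precision is assumed. The disintegrated version is stronger still: after the draw, the weights may be replaced by any others in the same order.

**Organization of the paper.** Section 2 sets up notation and reviews earlier work. Section 3 contains the main results, and Section 4 turns them into a self-bounding algorithm. Section 5 gives two lower bounds. The longer proofs are in Appendix A.

## 2 Basics on PAC-Bayes for Majority Votes

### 2.1 Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$ with $|\mathcal Y|=K\ge2$, and let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. There are $m$ voters, fixed independently of $S$. Voter $i$ gives a real score $h_i(x,y)$ to each label. A *hard* voter gives score 1 to one label and 0 to the others. For $\rho\in\mathbb R^m$, set

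$$\mathrm{MV}_\rho(x)=\operatorname*{arg\,max}_{y\in\mathcal Y}\sum_{i=1}^m\rho_i\,h_i(x,y),\qquad \ell(\rho,(x,y))=\mathrm I[\mathrm{MV}_\rho(x)\neq y],$$

with ties broken by a fixed order on $\mathcal Y$. The true and empirical means of $\ell(\rho,\cdot)$ are $R_{\mathcal D}(\rho)$ and $\widehat R_S(\rho)$. As usual, we assume that the suprema below are measurable.

We write $\mathrm{kl}$ for the binary Kullback–Leibler divergence, and

$$\mathrm{kl}^{-1}(a\|\epsilon)=\max\{b\in[a,1]:\mathrm{kl}(a\|b)\le\max(\epsilon,0)\}.$$

We set $\mathrm{kl}_+(a\|b)=\mathrm{kl}(a\|b)$ if $a<b$, and $0$ otherwise. This function is jointly convex on $[0,1]\times(-\infty,1)$, since it equals $\sup_{\lambda\ge0}\{-\lambda a-\ln(1-b+be^{-\lambda})\}$.

A distribution on $\mathbb R^m$ is *exchangeable* if it is invariant under permutations of the coordinates. Examples are symmetric Dirichlet laws, normalized i.i.d. weights with any positive marginal, and the uniform law on the permutations of one vector.

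### 2.2 Bounds with a Fixed Hyper-Prior

**Theorem 1** (Zantedeschi et al., 2021; Bastian et al., 2026)**.** *Fix a hyper-prior $P$ independently of $S$. For any algorithm $S\mapsto Q_S\ll P$, with probability at least $1-\delta$ over $S$ and $\rho\sim Q_S$,*

$$R_{\mathcal D}(\rho)\le\mathrm{kl}^{-1}\!\left(\widehat R_S(\rho)\,\middle\|\,\frac1n\Big[\ln\frac{dQ_S}{dP}(\rho)+\ln\frac{2\sqrt n}\delta\Big]\right).$$

*Also, with probability at least $1-\delta$ over $S$, the same inequality holds for all $Q$, with both risks averaged over $Q$ and $\mathrm{KL}(Q\|P)$ in place of the log-density ratio.*

### 2.3 Related Approaches

**Learning the prior.** One can take a union bound over a grid of priors (Dziugaite and Roy, 2017), learn the prior on a separate part of the sample (Ambroladze et al., 2006; Bastian et al., 2026), or learn it privately (Dziugaite and Roy, 2018). We know of no earlier bound that allows an arbitrary exchangeable prior to depend on the whole sample. The "exchangeable priors" of Catoni (2007) are a different notion, as they are symmetric in the examples.

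**PAC-Bayes and uniform convergence.** Audibert and Bousquet (2007) combine PAC-Bayes with chaining, and Dupuis et al. (2024) place posteriors on sets of hypotheses. We also draw a set, namely all weight vectors with a given order. Qiu and Suda (2020) observed empirically that networks can be trained by only permuting their weights.

**Counting orders.** The number of orderings that a generic subspace meets is a sum of Stirling numbers (Good and Tideman, 1977; Kabluchko et al., 2017). Lemma 2 adapts the deletion–restriction argument behind such counts (Warren, 1968; Zaslavsky, 1975).

## 3 Bounds for All Exchangeable Hyper-Priors

### 3.1 The Capacity of a Random Order

For a permutation $\sigma$ of $\{1,\dots,m\}$, define the *chamber*

$$\mathcal W_\sigma=\{\rho\in\mathbb R^m:\rho_{\sigma(1)}\ge\dots\ge\rho_{\sigma(m)}\}.$$

A chamber has nonempty interior, so with real-valued voters it can shatter $m-1$ examples. However, the same examples cannot be shattered by most chambers. Below, $\mathbb E_\sigma$ is the uniform average over permutations, $c(U)$ is the number of connected components of $U$, and $s^{(k)}=s(s+1)\cdots(s+k-1)$.

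**Lemma 2** (Cutting an open set into chambers)**.** *Let $s\ge1$ and let $U\subseteq\mathbb R^m$ be open, with $c(U\cap E)\le A\,s^{\dim E}$ for every nonzero linear subspace $E$. Partition the coordinates into blocks of sizes $m_1,\dots,m_B$. Remove from $U$ every hyperplane $\Pi_{ij}=\{\rho_i=\rho_j\}$ with $i\neq j$ in the same block. The remaining set has at most $A\prod_b s^{(m_b)}$ components.*

*Proof.* We first show that, for an open set $V$ and a hyperplane $\Pi$,

$$c(V\setminus\Pi)\le c(V)+c(V\cap\Pi).\tag{1}$$

Form a graph whose vertices are the components of $V\setminus\Pi$. A small ball around a point of $V\cap\Pi$ meets one vertex on each side of $\Pi$. This pair is locally constant, so each component of $V\cap\Pi$ defines an edge. The components of the graph partition $V$ into open sets, so there are at most $c(V)$ of them. A graph has at most as many vertices as components plus edges, which gives (1).

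We now use induction on $m-B$. If $m=B$, take $E=\mathbb R^m$. Otherwise, pick a coordinate $i$ in a block of size $k\ge2$, and let $A'$ be $A$ times the factors of the other blocks. Make $\{i\}$ a block of its own. By induction, the resulting set has at most $A's\,s^{(k-1)}$ components.

It remains to remove the $k-1$ hyperplanes $\Pi_{ij}$, one at a time. Identify $\Pi_{ij}$ with $\mathbb R^{m-1}$ by dropping coordinate $i$. Since $\Pi_{ij}\cap\Pi_{ij'}\subseteq\Pi_{jj'}$, the trace of the current set on $\Pi_{ij}$ is $U\cap\Pi_{ij}$ minus the hyperplanes of the partition with $i$ deleted. By induction, it has at most $A's^{(k-1)}$ components. By (1), the total is at most $A'(s+k-1)s^{(k-1)}=A's^{(k)}$. ∎

**Theorem 3** (Average growth of a chamber)**.** *For any linear forms $p_1,\dots,p_M$ on $\mathbb R^m$, we have*

$$\mathbb E_\sigma\big|\{(\mathrm I[p_k(\rho)>0])_{k\le M}:\rho\in\mathcal W_\sigma\}\big|\le e^{2\sqrt{M\ln(em)}}.$$

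*Proof.* In each chamber, choose one witness for each vector of indicators realized there. Let $\eta>0$ be smaller than every positive value of a $p_k$ at a witness, and let $U=\{\rho:p_k(\rho)\ne\eta\text{ for all }k\}$. Each witness lies in $U$ and satisfies $\mathrm I[p_k>0]=\mathrm I[p_k>\eta]$. Move it slightly into the interior of its chamber. The witnesses now lie in distinct components of $U\setminus\bigcup_{i\ne j}\Pi_{ij}$.

On a subspace $E$ of dimension $d$, the set $U$ is the complement of at most $M$ affine hyperplanes. For every $s\ge1$, therefore,

$$c(U\cap E)\le\sum_{k\le d}\binom Mk\le s^d(1+1/s)^M\le e^{M/s}s^d.$$

By Lemma 2 with one block, the average in the statement is at most

$$e^{M/s}\,\frac{s^{(m)}}{m!}=e^{M/s}\prod_{k=1}^m\Big(1+\frac{s-1}k\Big)\le e^{M/s+(s-1)\ln(em)}.$$

Take $s=1+\sqrt{M/\ln(em)}$. ∎

A vote is correct when the true label beats each of the $K-1$ others, strictly or weakly according to the tie-breaking order. Hence $\ell(\cdot,z)$ is a function of $K-1$ indicators of the form above. Let $N_\sigma(z_1,\dots,z_t)$ be the number of loss vectors that $\mathcal W_\sigma$ realizes on $z_1,\dots,z_t$. For all $t$ and all examples,

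$$\mathbb E_\sigma N_\sigma(z_1,\dots,z_t)\le e^{2\sqrt{Lt}},\qquad L\triangleq(K-1)\ln(em).\tag{2}$$

### 3.2 Disintegrated and Stochastic Bounds

From now on,

$$\Delta\triangleq300\,\ln(2n)\sqrt{L/n}.$$

The next result takes over the role of the moment bound $2\sqrt n$ in Theorem 1.

**Theorem 4** (Exponential moment over a random chamber)**.** *For any distribution $\mathcal D$, we have*

$$\mathbb E_S\,\mathbb E_\sigma\sup_{\rho\in\mathcal W_\sigma}e^{\,n\,\mathrm{kl}_+(\widehat R_S(\rho)\,\|\,R_{\mathcal D}(\rho)-\Delta)}\le2,\tag{3}$$

$$\mathbb E_S\,\mathbb E_\sigma\sup_{\rho\in\mathcal W_\sigma}e^{\,n\,\mathrm{kl}_+(\widehat R_S(\rho)\,\|\,\min\{R_{\mathcal D}(\rho),1/2\})}\le3n^3e^{\sqrt{8Ln}}.\tag{4}$$

*Proof.* See Appendices A.1 to A.3. The proof uses only (2) and $L\ge1$. ∎

For $f:\mathbb R\to\mathbb R$, write $f(\rho)=(f(\rho_1),\dots,f(\rho_m))$. We can now state the main result.

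**Theorem 5** (Disintegrated bound with a learned exchangeable hyper-prior)**.** *Consider any distribution $\mathcal D$, any $\delta\in(0,1]$, and any algorithm that maps $S$ to an exchangeable $P_S$ and a hyper-posterior $Q_S\ll P_S$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$ and $\rho\sim Q_S$, we have, for all nondecreasing $f$,*

$$R_{\mathcal D}(f(\rho))\le\mathrm{kl}^{-1}\!\left(\widehat R_S(f(\rho))\,\middle\|\,\frac1n\Big[\ln\frac{dQ_S}{dP_S}(\rho)+\ln\frac2\delta\Big]\right)+\Delta.\tag{5}$$

*The same statement holds with (5) replaced by*

$$\min\{R_{\mathcal D}(f(\rho)),\tfrac12\}\le\mathrm{kl}^{-1}\!\left(\widehat R_S(f(\rho))\,\middle\|\,\frac1n\Big[\ln\frac{dQ_S}{dP_S}(\rho)+\ln\frac{3n^3}\delta\Big]+\sqrt{\frac{8L}n}\right).\tag{6}$$

*Proof.* Let $\psi(\rho,S)$ be the exponent in (3), and define

$$\Psi(\sigma,S)=\sup_{\rho\in\mathcal W_\sigma}\psi(\rho,S),\qquad\psi^*(\rho,S)=\min_{\sigma:\,\rho\in\mathcal W_\sigma}\Psi(\sigma,S).$$

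Every chamber that contains $\rho$ contains $f(\rho)$, so $\psi(f(\rho),S)\le\psi^*(\rho,S)$.

If $\rho$ has an exchangeable law, sorting it with uniformly random tie-breaking gives a uniform $\sigma$ with $\rho\in\mathcal W_\sigma$. Thus, for every $S$,

$$\sup_{P\text{ exchangeable}}\ \mathbb E_{\rho\sim P}\,e^{\psi^*(\rho,S)}\le\xi(S)\triangleq\mathbb E_\sigma e^{\Psi(\sigma,S)}.\tag{7}$$

By (3) and (7),

$$\mathbb E_S\,\mathbb E_{\rho\sim Q_S}\exp\Big(\psi^*(\rho,S)-\ln\frac{dQ_S}{dP_S}(\rho)\Big)\le\mathbb E_S\,\mathbb E_{\rho\sim P_S}e^{\psi^*(\rho,S)}\le2.$$

Markov's inequality gives (5). Starting from (4) instead gives (6). ∎

**Theorem 6** (Stochastic bound for all exchangeable hyper-priors)**.** *For any distribution $\mathcal D$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$, we have, for all $Q$ and all exchangeable $P$,*

$$\mathbb E_QR_{\mathcal D}\le\mathrm{kl}^{-1}\!\left(\mathbb E_Q\widehat R_S\,\middle\|\,\frac1n\Big[\mathrm{KL}(Q\|P)+\ln\frac2\delta\Big]\right)+\Delta.$$

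*Proof.* The event $\xi(S)\le2/\delta$ has probability at least $1-\delta$. On it, (7) and the Donsker–Varadhan inequality give $\mathbb E_Q\psi\le\mathrm{KL}(Q\|P)+\ln\frac2\delta$. Apply Jensen's inequality to $\mathrm{kl}_+$. ∎

Theorems 5 and 6 therefore come within $\Delta$ of the value that Theorem 1 would give with the best exchangeable hyper-prior in hindsight. The constant 300 is not optimized and is too large for usual sample sizes. Inequality (6) has a slower rate but small constants. For $K=2$ and $n=m=10^6$, its last term is below $0.011$.

Theorem 6 also certifies any deterministic vote $\rho$. Let $Q$ be the point mass at $\rho$, and let $P$ be uniform on the permutations of $\rho$. If the distinct values of $\rho$ have multiplicities $k_1,k_2,\dots$, then

$$\mathrm{KL}(Q\|P)=\ln\frac{m!}{k_1!\,k_2!\cdots}.\tag{8}$$

This is at most $m\ln m$, and at most $k\ln m$ when $\rho$ has $k$ nonzero weights. One inequality thus contains the Dirichlet certificates and, up to logarithms, the VC bounds for dense and sparse votes.

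### 3.3 Beyond Majority Votes

Now let $\rho\in\mathbb R^m$ parametrize any classifier, with coordinates split into blocks of sizes $m_1,\dots,m_B$. We ask only that the hyper-prior be invariant under permutations within blocks, and we allow one nondecreasing map per block.

**Theorem 7** (Polynomial models and threshold networks)**.** *With these conventions, Theorems 4 to 6 hold in the following cases.*

*(i) Each $\ell(\cdot,z)$ is a Boolean function of $\kappa\ge1$ indicators $\mathrm I[p(\rho)>0]$, with $p$ a polynomial of degree at most $q\ge1$. Here $L=9q\kappa\sum_b\ln(em_b)$.*

*(ii) The model is a feed-forward network of linear threshold units, the blocks are its layers, and layer $b$ has $u_b$ units. Here $L=\big(\sum_b\sqrt{u_b\ln(em_b)}\big)^2$.*

*Proof.* See Appendix A.4. ∎

In both cases, the number of parameters in a block enters only through its logarithm.

## 4 Self-Bounding Algorithm

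Theorem 5 lets us dispense with a hyper-prior on the values of the weights.

**Corollary 8** (Ranking certificate)**.** *For any distribution $\mathcal D$, any $\delta\in(0,1]$, and any algorithm that maps $S$ to a distribution $q_S$ on permutations, with probability at least $1-\delta$ over $S$ and $\sigma\sim q_S$, we have*

$$\forall\rho\in\mathcal W_\sigma,\quad R_{\mathcal D}(\rho)\le\mathrm{kl}^{-1}\!\left(\widehat R_S(\rho)\,\middle\|\,\frac{\ln(m!\,q_S(\sigma))+\ln\frac2\delta}n\right)+\Delta.\tag{9}$$

*Proof.* Encode $\sigma$ by the unique rearrangement of $(1,\dots,m)$ that lies in $\mathcal W_\sigma$. Its images under nondecreasing maps fill $\mathcal W_\sigma$. Apply Theorem 5 with $P_S$ uniform on these $m!$ vectors. ∎

The Plackett–Luce family $q_\alpha(\sigma)=\prod_i\big(\alpha_{\sigma(i)}/\sum_{j\ge i}\alpha_{\sigma(j)}\big)$, with $\alpha\in\mathbb R_{>0}^m$, gives a penalty in closed form. The part of the simplex inside $\mathcal W_\sigma$ is the convex hull of the $m$ uniform votes over $\{\sigma(1),\dots,\sigma(k)\}$, $k\le m$. This leads to the following procedure.

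> **Algorithm 1: draw the order, then fit the weights.**
> 1. Learn $q_S$ from $S$, for instance by minimizing an estimate of the mean of the bound (9).
> 2. Draw $\sigma\sim q_S$ once.
> 3. Fit on $S$, by any method, a convex combination $\rho$ of the $m$ nested uniform votes.
> 4. Return the deterministic vote $\mathrm{MV}_\rho$ and the certificate (9).

Working with rankings loses nothing against any exchangeable family. Given $Q$ and an exchangeable $P$, let $q$ be the law of the ranking of $\rho\sim Q$. By data processing, $\mathbb E_q\ln(m!\,q(\sigma))\le\mathrm{KL}(Q\|P)$. Moreover, the best vote in $\mathcal W_\sigma$ has empirical risk at most that of $\rho$. The certificate is valid however well Steps 1 and 3 are solved, and we make no claim about their running time.

## 5 Lower Bounds

### 5.1 No Fixed Hyper-Prior Can Do the Same

A union bound over hyper-priors, or a further level of randomization, amounts to a single fixed mixture. The next result shows that Theorems 5 and 6 cannot be obtained in this way. It adapts the mistake-tree argument of Feldman and Xiao (2015), and Livni and Moran (2020) prove a related limitation.

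**Proposition 9** (Cost of a fixed hyper-prior)**.** *Let $m\ge8r$. There are $m$ hard binary voters such that, for every distribution $P$ on $\mathbb R^m$, some $\mathcal D$ has the following properties.*

*(i) A vote in the simplex with at most $4r$ nonzero weights has zero risk.*

*(ii) Every $Q$ with $\mathbb E_QR_{\mathcal D}\le\frac14$ has $\mathrm{KL}(Q\|P)\ge r^2/8$.*

*(iii) Every $Q\ll P$ satisfies $Q\big[R_{\mathcal D}\le\frac14\text{ and }\ln\frac{dQ}{dP}\le\frac{r^2}{16}\big]\le e^{-r^2/16}$.*

*Proof.* Let $\mathcal X=\{-1,0,1\}^{2r}$ and $\mathcal Y=\{\pm1\}$. For each coordinate $k$ and each sign $s$, take the two voters $\operatorname{sign}(sx_k\pm\frac12)$, whose average is $sx_k$. Any further voters are arbitrary. Every nonzero linear form in $x$ is then a positive multiple of a convex combination of at most $4r$ voters.

For $t\in\{\pm1\}^{r\times r}$, let $\mathcal D_t$ be uniform on the $r^2$ examples

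$$x_{ij}=(e_i;\ t_{i1},\dots,t_{i,j-1},0,\dots,0),\qquad y_{ij}=t_{ij},$$

where $e_i$ is the $i$th basis vector of $\mathbb R^r$. Take the linear form with coefficients $(\sum_lt_{il}2^{-l})_{i\le r}$ followed by $(-2^{-l})_{l\le r}$. Its value at $x_{ij}$ is $\sum_{l\ge j}t_{il}2^{-l}$, which has sign $t_{ij}$. This gives (i) for every $t$.

Now draw $t$ uniformly. In lexicographic order, each label is independent of its input and of all earlier examples. So a fixed classifier makes $\mathrm{Bin}(r^2,\frac12)$ errors, and some $t$ satisfies

$$\mathbb E_{\rho\sim P}\,e^{-r^2R_{\mathcal D_t}(\rho)}\le\Big(\frac{1+e^{-1}}2\Big)^{r^2}\le e^{-3r^2/8}.$$

The Donsker–Varadhan inequality gives (ii). Markov's inequality gives $P[R_{\mathcal D_t}\le\frac14]\le e^{-r^2/8}$, hence (iii). ∎

Take $r=\lfloor m/8\rfloor$. Since $\mathrm{kl}^{-1}(a\|\epsilon)\ge1-e^{-\epsilon}$, Theorem 1 needs $n=\Omega(m^2)$ to certify a risk of $1/4$ on this problem, whatever the hyper-posterior. By (8), Theorems 5 and 6 certify any fixed positive risk level with $n=O(m\ln m)$.

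### 5.2 The Additive Term Is Necessary

**Proposition 10** (Near-optimality of $\Delta$)**.** *There are absolute constants $c>0$ and $m_0$ such that, for $K=2$, $m\ge m_0$ and $n\ge\ln m$, Theorem 5 is false if $\Delta$ in (5) is replaced by $c\sqrt{\ln m/n}$.*

*Proof.* Let $x\sim\mathcal N(0,I_m)$, let $y$ be an independent uniform sign, and set $h_i(x,y)=yx_i$. Every vote has risk $1/2$. Take $P_S=Q_S=\mathrm{Dir}(1,\dots,1)$. The log-density ratio is zero, the ranking $\sigma$ is independent of $S$, and $f(\rho)$ ranges over $\mathcal W_\sigma$.

The vector $g=n^{-1/2}\sum_{(x,y)\in S}yx$ is standard Gaussian. Let $w$ be its Euclidean projection on the cone $\mathcal W_\sigma$, so that $\langle w,g\rangle=\|w\|^2>0$ almost surely. Given $(\sigma,g)$, each training margin $y\langle w,x\rangle/\|w\|$ has law $\mathcal N(\|w\|/\sqrt n,\,1-1/n)$. With $\Phi$ the normal distribution function,

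$$\mathbb E[R_{\mathcal D}(w)-\widehat R_S(w)]\ge\mathbb E\,\Phi(\|w\|/\sqrt n)-\tfrac12.$$

For this cone, $\mathbb E\|w\|^2=\sum_{k\le m}1/k$ (see Amelunxen et al., 2014). Also $\operatorname{Var}\|w\|\le1$ by the Gaussian Poincaré inequality. For large $m$, Chebyshev's inequality gives $\|w\|\ge\frac12\sqrt{\ln m}$ with probability at least $\frac12$. The expected gap is therefore at least $c'\sqrt{\ln m/n}$ for an absolute $c'>0$.

If (5) held with additive term $\Delta'$ for all $\delta$, Pinsker's inequality and integration of the tail would bound the expected gap by $\Delta'+1/\sqrt n$. Take $c=c'/2$ and $m_0$ large. ∎

## 6 Conclusion

For majority votes, an exchangeable hyper-prior can be chosen after seeing the data at a cost logarithmic in the number of voters. The complexity term need only account for the order of the weights. Up to $\Delta$, the search for a better symmetric family than the Dirichlet reduces to learning a distribution on rankings.

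This work is theoretical and reports no experiments. It remains open whether the factor $\ln n$ and the dependence on $K$ can be reduced, and whether $\Delta$ can shrink with the empirical risk. Practical constants for (5) and a useful analogue for deep ReLU networks are also open.

## Appendix A Proofs of the Main Results

For $a=j/n<b<1$ with $j\ge0$ an integer, define

$$\pi(a,b)=\mathbb P_{\sigma,S}\big[\exists\rho\in\mathcal W_\sigma:\ \widehat R_S(\rho)=a,\ R_{\mathcal D}(\rho)\ge b\big],\qquad\theta=\frac{\partial}{\partial b}\mathrm{kl}(a\|b)=\frac{b-a}{b(1-b)},$$

where $\sigma$ is uniform and independent of $S$. We show that $\pi(a,b)$ obeys Chernoff's bound up to a loss in the exponent proportional to $\theta$. Shifting $b$ then absorbs this loss.

### A.1 Large Deviations

The first lemma is a version of the classical ghost-sample argument with a tuned ghost size (compare Leboeuf et al., 2021).

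**Lemma 11.** *Let $g=\lfloor(nb-j)/(1-b)\rfloor$ and $n'=n+g$. Then*

$$\pi(a,b)\le(n'+1)\,e^{2\sqrt{Ln'}}\,e^{-n\,\mathrm{kl}(a\|b)}.$$

*Proof.* Draw $g$ further examples. A vote of risk at least $b$ errs on all of them with probability at least $b^g$. So, with probability at least $b^g\pi(a,b)$, the chamber realizes a loss vector on the $n'$ examples that has exactly $j+g$ ones, including the last $g$ positions.

Shuffle the $n'$ examples. A given loss vector with $j+g$ ones covers the last $g$ positions with probability $\binom nj/\binom{n'}{j+g}$. By (2),

$$\pi(a,b)\le e^{2\sqrt{Ln'}}\ \frac{\binom njb^j(1-b)^{n-j}}{\binom{n'}{j+g}b^{j+g}(1-b)^{n-j}}.$$

The numerator is at most $e^{-n\,\mathrm{kl}(a\|b)}$. The choice of $g$ gives $(n'+1)b-1\le j+g\le(n'+1)b$. Thus $j+g$ is a mode of $\mathrm{Bin}(n',b)$, and the denominator is at least $1/(n'+1)$. ∎

### A.2 Moderate Deviations

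For small $\theta$, the loss in Lemma 11 is too large. We instead chain conditional expectations, in the spirit of Asadi et al. (2018), by revealing coordinates in random order as in Montanari (2008). The choice of the starting time in Step 2 preserves the coefficient of the complexity term.

**Lemma 12.** *Let $(V_\sigma)$ be a finite family of nonempty subsets of $\{-1,0,1\}^n$, and let $\gamma\ge1$. Suppose that the projection of $V_\sigma$ on any $t$ coordinates has average cardinality at most $e^{\gamma\sqrt t}$. Let $\varepsilon$ be uniform on $\{\pm1\}^n$. Then, for $n^{-1/2}\le\theta\le\frac12$,*

$$Z\triangleq\mathbb E_\sigma\mathbb E_\varepsilon\max_{v\in V_\sigma}\prod_{i=1}^n(1+\theta\varepsilon_iv_i)\le\exp\big(12\,\gamma\theta\sqrt n\,\ln(2n)\big).$$

*Proof.* Let $v=v(\sigma,\varepsilon)$ attain the maximum. Give $(\sigma,\varepsilon)$ the law with density $\prod_i(1+\theta\varepsilon_iv_i)/Z$ relative to the uniform law. All expectations and entropies below refer to this tilted law. Let $J$ be its KL divergence from the uniform law, and $J_0$ that of its $\sigma$-marginal. Then

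$$\ln Z=\mathbb E\sum_i\ln(1+\theta\varepsilon_iv_i)-J.\tag{10}$$

**Step 1: revealing coordinates.** Let $\tau$ be an independent uniform ordering of $\{1,\dots,n\}$. For an integer $t\ge0$, let $\mathcal G_t$ be generated by $\sigma$, $\tau$ and $v_{\tau(1)},\dots,v_{\tau(t\wedge n)}$. Let $H(t)$ be the entropy of these revealed coordinates given $(\sigma,\tau)$, and let $h(t)=H(t+1)-H(t)$. By symmetry, and because conditioning reduces entropy, $h$ is nonincreasing. Set

$$\mu_t=\mathbb E[\varepsilon\mid\mathcal G_t],\quad u_t=\mathbb E[v\mid\mathcal G_t],\quad\phi(x)=\mathrm{kl}\big(\tfrac{1+x}2\big\|\tfrac12\big),\quad I(t)=\mathbb E\sum_i\phi(\mu_{t,i}).$$

With $\alpha=\operatorname{artanh}\theta$, the following five facts hold.

(a) $H(t)\le J_0+\gamma\sqrt t$. Indeed, given $(\sigma,\tau)$, the entropy is at most the log-cardinality of the projection of $V_\sigma$. Apply the Donsker–Varadhan inequality to $\sigma$.

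(b) $I(t)\le J-J_0+H(t)$. Indeed, by subadditivity, $I(t)$ is at most $n\ln2$ minus the entropy of $\varepsilon$ given $\mathcal G_t$. At $t=0$ this difference is $J-J_0$, and the revealed coordinates increase it by at most $H(t)$.

(c) $\mathbb E\|\mu_{t'}-\mu_t\|^2\le2(I(t')-I(t))$ for $t'\ge t$. This holds because $(\mu_t)$ is a martingale and $\phi(x)-x^2/2$ is convex.

(d) $\mathbb E\|v-u_t\|^2\le4n\,h(t)$. Indeed, a variable in $\{-1,0,1\}$ whose likeliest value has probability $1-p$ has variance at most $4p$ and entropy at least $p$. Each unrevealed $v_{\tau(i)}$ has conditional entropy $h(t)$.

(e) $\mathbb E\sum_i\ln(1+\theta\varepsilon_iv_i)\le I(t)+\alpha\,\mathbb E\langle\varepsilon-\mu_t,v\rangle$. Indeed, $\ln(1+\theta\varepsilon_iv_i)=\alpha\varepsilon_iv_i-\ln\cosh(\alpha v_i)$, and Fenchel's inequality gives $\alpha v_ix-\ln\cosh(\alpha v_i)\le\phi(x)$ at $x=\mu_{t,i}$.

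**Step 2: the starting time.** Let $d=\lceil64\alpha^2n\rceil$ and $T=\lceil d\ln(2n)\rceil$. There is a $t_0<T$ with

$$d\,h(t_0)\le H(T)-H(t_0)+1.\tag{11}$$

Otherwise, $H(T)-H(t)+1$ would be multiplied by less than $1-1/d$ at each of $T$ steps. It starts at most at $n\ln3+1\le2n$, so it would end below 1. But it equals 1 at $t=T$.

Define $G=J+\gamma\sqrt T+1-I(t_0)$. By (b), (a) and (11),

$$G\ge J_0+\gamma\sqrt T+1-H(t_0)\ge d\,h(t_0).\tag{12}$$

Facts (a) and (b) give $I(t)\le J+\gamma\sqrt t$. Together with (a), (12) and $\sqrt{t_0+s}\le\sqrt T+\sqrt s$, this yields, for all integers $s\ge0$,

$$I(t_0+s)-I(t_0)\le G+\gamma\sqrt s,\qquad H(t_0+s)-H(t_0)\le G+\gamma\sqrt s.\tag{13}$$

**Step 3: chaining.** Set $t_r=t_0+4^rd$ for $r\ge1$, and $G_r=G+\gamma2^r\sqrt d$ for $r\ge0$. By (12), (13) and the monotonicity of $h$ and $I$, for all $r\ge0$,

$$h(t_r)\le\frac{G_r}{4^rd},\qquad I(t_{r+1})-I(t_r)\le2G_r.$$

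Let $\bar r=\lceil\log_4n\rceil$. Then $t_{\bar r}\ge n$, so $v$ is $\mathcal G_{t_{\bar r}}$-measurable. The martingale property, the Cauchy–Schwarz inequality, (c) and (d) give

$$\mathbb E\langle\varepsilon-\mu_{t_0},v\rangle=\sum_{r<\bar r}\mathbb E\langle\mu_{t_{r+1}}-\mu_{t_r},\,v-u_{t_r}\rangle\le\sum_{r<\bar r}4\sqrt{\frac nd}\,\frac{G_r}{2^r}\le8\sqrt{\frac nd}\,G+4\gamma\sqrt n\,\bar r.$$

Since $8\alpha\sqrt{n/d}\le1$, equation (10) and fact (e) at $t_0$ yield

$$\ln Z\le I(t_0)+G-J+4\alpha\gamma\sqrt n\,\bar r=\gamma\sqrt T+1+4\alpha\gamma\sqrt n\,\bar r.$$

The range of $\theta$ forces $n\ge4$ and $\alpha^2n\ge1$. Hence $\ln(2n)\ge2$, $\bar r\le\ln(2n)$, and $T\le66\alpha^2n\ln(2n)\le(6\alpha\sqrt n\ln(2n))^2$. It follows that $\ln Z\le10.5\,\alpha\gamma\sqrt n\ln(2n)$. Finally, $\alpha\le1.1\,\theta$. ∎

### A.3 Proof of Theorem 4

**A tail bound.** We claim that, whenever $\theta\ge n^{-1/2}$,

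$$\pi(a,b)\le\exp\big(-n\,\mathrm{kl}(a\|b)+34\,\theta\sqrt{Ln}\,\ln(2n)\big).\tag{14}$$

If $\theta>\frac12$, use Lemma 11. There $n'\le n(1+\theta)\le6\theta^2n$ and $\ln(n'+1)\le\sqrt{n'}$. The loss in the exponent is at most $3\sqrt{Ln'}\le8\theta\sqrt{Ln}$, which proves (14).

If $\theta\le\frac12$, consider the betting product (see Jang et al., 2023)

$$F(\rho,S)=\prod_{i=1}^n\big(1+\theta(R_{\mathcal D}(\rho)-\ell(\rho,z_i))\big)=\mathbb E_{S'\sim\mathcal D^n}\prod_{i=1}^n\big(1+\theta(\ell(\rho,z_i')-\ell(\rho,z_i))\big).$$

Its factors are positive and increase with $R_{\mathcal D}(\rho)$. Moreover, $1+\theta b=\frac{1-a}{1-b}$ and $1-\theta(1-b)=\frac ab$. So every $\rho$ in the event defining $\pi(a,b)$ has $F(\rho,S)\ge e^{n\,\mathrm{kl}(a\|b)}$, and

$$\pi(a,b)\le e^{-n\,\mathrm{kl}(a\|b)}\ \mathbb E_\sigma\mathbb E_S\sup_{\rho\in\mathcal W_\sigma}F(\rho,S).$$

Move the supremum inside $\mathbb E_{S'}$, and swap each pair $(z_i,z_i')$ independently with probability $\frac12$. The expectation is then at most $\mathbb E_{S,S'}Z$, with $Z$ as in Lemma 12 and

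$$V_\sigma=\{(\ell(\rho,z_i')-\ell(\rho,z_i))_{i\le n}:\rho\in\mathcal W_\sigma\}.$$

A projection on $t$ coordinates involves $2t$ examples, so (2) allows $\gamma=\sqrt{8L}$. As $12\sqrt8\le34$, (14) follows.

**Proof of (3).** Let $\Psi$ be the supremum over $\mathcal W_\sigma$ of the exponent in (3). If $\Delta\ge1$, then $\Psi=0$. Otherwise $0\le\Psi\le n\ln(1/\Delta)\le n^2$.

Fix $u>0$. If $\Psi>u$, some $\rho\in\mathcal W_\sigma$ has $\widehat R_S(\rho)=a<1$ and $R_{\mathcal D}(\rho)\ge b_0+\Delta$. Here $b_0\in(a,1-\Delta]$ is the solution of $n\,\mathrm{kl}(a\|b_0)=u$, which depends only on $a$ and $u$.

Put $b=b_0+\Delta/2$. Both $b-a$ and $1-b$ are at least $\Delta/2$, and $\theta\ge4(b-a)\ge2\Delta\ge n^{-1/2}$. Therefore

$$\mathrm{kl}(a\|b)-\mathrm{kl}(a\|b_0)=\int_0^{\Delta/2}\frac{b-y-a}{(b-y)(1-b+y)}\,dy\ge\frac\theta2\int_0^{\Delta/2}\Big(1-\frac{2y}\Delta\Big)dy=\frac{\theta\Delta}8.$$

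Since $300/8-34>3$, inequality (14) gives

$$\pi(a,b)\le e^{-u-3\theta\sqrt{Ln}\ln(2n)}\le e^{-u}(2n)^{-3}.$$

Summing over the $n$ possible values of $a$ and integrating,

$$\mathbb E\,e^\Psi=1+\int_0^{n^2}e^u\,\mathbb P[\Psi>u]\,du\le1+\frac{n^3}{(2n)^3}\le2.$$

**Proof of (4).** Now let $\Psi$ be the supremum of the exponent in (4), so that $\Psi\le n\ln2$. If $\Psi>u>0$, the event defining $\pi(a,b)$ occurs for some $a$, where $b\le\frac12$ solves $n\,\mathrm{kl}(a\|b)=u$. In Lemma 11 we then have $n'\le2n$. Hence $\mathbb P[\Psi>u]\le n(2n+1)e^{\sqrt{8Ln}-u}$, and

$$\mathbb E\,e^\Psi\le1+3n^3(\ln2)\,e^{\sqrt{8Ln}}\le3n^3e^{\sqrt{8Ln}}.\qquad∎$$

### A.4 Proof of Theorem 7

A chamber now fixes one order in each block, and $\sigma$ is uniform over the $\prod_bm_b!$ choices. The proofs of Theorems 4 to 6 are unchanged once the inequality in (2) holds with the new $L$.

(i) We use Theorem 2 of Warren (1968): the complement in $\mathbb R^d$ of the zero sets of $M$ polynomials of degree at most $q$ has at most $\sum_{k\le d}2(2q)^d2^k\binom Mk$ components. For every $x\ge1$, this is at most $2e^{2M/x}(2qx)^d$.

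Repeat the proof of Theorem 3 with $M=\kappa t$, applying Lemma 2 with $A=2e^{2M/x}$ and $s=2qx$. Write $\Lambda=\sum_b\ln(em_b)\ge1$ and take $x=1+\sqrt{M/(q\Lambda)}$. Then

$$\mathbb E_\sigma N_\sigma\le2e^{2M/x+(2qx-1)\Lambda}\le e^{2q\Lambda+4\sqrt{q\Lambda M}}.$$

If $M\ge q\Lambda$, this is at most $e^{6\sqrt{q\Lambda M}}=e^{2\sqrt{Lt}}$. If $M<q\Lambda$, the same bound follows from $N_\sigma\le2^M$.

(ii) Let $\mathcal A_b$ be the set of activation tables that the first $b$ layers realize on the $t$ inputs, with $|\mathcal A_0|=1$. It depends only on the orders in the first $b$ blocks. Given a table in $\mathcal A_{b-1}$, the activations of layer $b$ are indicators of $u_bt$ linear forms in block $b$. The order of that block is independent of $\mathcal A_{b-1}$, so Theorem 3 gives

$$\mathbb E|\mathcal A_b|\le e^{2\sqrt{u_bt\ln(em_b)}}\ \mathbb E|\mathcal A_{b-1}|.$$

The last table determines the loss vector. Multiplying over the layers gives (2). ∎
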